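# A Factorial Exchange Rate Between Activity and Scenario Prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koç and Morton (2015) formulate stochastic prioritization in two ways, by ordering pairs of activities and by ordering pairs of scenarios, and prove that the two linear programming relaxations have the same value. Ordering $r$ elements at a time extends each formulation to a hierarchy of tighter relaxations. We prove that level $r!$ of either hierarchy is at least as tight as level $r$ of the other on every instance. The theorem of Koç and Morton is the case $r=2$. For $r\ge4$, no level up to $(r-2)!/4$ has this property, so the factorial is optimal within a factor of $4r^2$. For multidimensional knapsack models, level $O(\varepsilon^{-2}r^2\log r)$ suffices if a relative error $\varepsilon$ is allowed. We also find the exact worst-case integrality gap of each level on the smaller side when there are no side constraints, and we bound from below the size of any linear description that approximates the convex hull of nested selections as closely.

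*Keywords:* priority lists; stochastic integer programming; biorder polytope; Helly's theorem; extended formulations

## 1. Introduction

A planner who ranks activities before learning their costs, profits, and budget, and who then works down the ranking, obtains portfolios that are nested across scenarios. Koç and Morton (2015) give two integer programs for choosing the ranking. One orders each pair of activities, and the other orders each pair of scenarios. They prove that the two programs permit the same selections (their Theorem 2) and that their linear programming (LP) relaxations have the same value (Theorem 3). They also show that cycle-elimination constraints leave this value unchanged (Theorem 1). A modeler therefore loses nothing in the LP bound by using the smaller program.

The common bound can be weak. Take $m$ activities and $m$ scenarios, and suppose that scenario $i$ earns one unit from activity $i$ and loses one unit on each other activity it selects. Only the scenario that matches the top of the list can earn anything, so the best total is 1. Both relaxations let every scenario $i$ select half of activity $i$, for a total of $m/2$.

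A natural remedy is to order $r$ activities, or $r$ scenarios, at a time. This yields two hierarchies of relaxations and raises the question of what becomes of the equivalence. Let $H(r)$ be the least level of one hierarchy that is always at least as tight as level $r$ of the other. Koç and Morton's theorem says that level 2 suffices when $r=2$. Our main result is
$$\frac{(r-2)!}{4}<H(r)\le r!,$$
where the upper bound holds for all $r$ and we prove the lower bound for $r\ge 4$. The upper bound is a short application of Helly's theorem. Most of our work goes into the lower bound.

Nested 0/1 matrices are also called biorders or Ferrers relations. Christophe et al. (2004) study their convex hull. They describe it completely in a special case and analyze facets related to the fence inequalities for the linear ordering polytope (Grötschel et al. 1985). Extended formulations of the linear ordering polytope on $m$ elements need size exponential in $m$ (Maksimenko 2017), and size $m2^{m-1}$ suffices (Davis-Stober et al. 2018). Convexifying small pieces of a problem is a standard idea (Balas 1985, Sherali and Adams 1990). We know of no earlier comparison of the activity and scenario sides beyond pairs, and of no earlier construction of biorder facets with factorially many nonzero columns.

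The paper proceeds as follows. In §2, we define the hierarchies. In §3, we show by example that they differ at level 3. In §4, we prove the main theorem. In §5, we show that a polynomial level suffices for approximate comparison. In §6, we study the strength and size of the formulations, and §7 concludes.

## 2. Activity and Scenario Hierarchies

We use the model of Koç and Morton (2015), written as a maximization and with the scenario probabilities absorbed into the profits.

*Indices and sets:*

- $i\in I$: activities, with $m=|I|$
- $\omega\in\Omega$: scenarios, with $n=|\Omega|$

*Data:*

- $c^\omega, c_y^\omega$: profit vectors, of arbitrary sign
- $A^\omega, b^\omega$: nonnegative resource consumptions and budgets
- $C^\omega$: a set linking the selection to the other decisions

*Decision variables:*

- $x=(x_i^\omega)$: the selection matrix, with a row for each activity and a column $x^\omega$ for each scenario
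- $y^\omega$: the other decisions

*Formulation:*
$$v(P)=\sup\Big\{\sum_{\omega}(c^\omega x^\omega+c_y^\omega y^\omega)\ :\ x\in P,\ \ A^\omega x^\omega\le b^\omega,\ (x^\omega,y^\omega)\in C^\omega\ \text{ for }\omega\in\Omega\Big\}.\tag{1}$$

We call the constraints other than $x\in P$ *side constraints*. A *knapsack instance* has no variables $y$ and no linking constraints.

An *order* is a total order, and a *prefix* is an initial segment of an order, possibly empty. A 0/1 matrix is *nested* if its columns are incidence vectors of prefixes of a single order. Equivalently, it has no $2\times2$ permutation submatrix, so nestedness is preserved by transposition. The prioritization problem is model (1) with $P$ equal to the set of nested matrices.

For $T\subseteq I$ and $J\subseteq\Omega$, let $B(T,J)$ be the convex hull of the nested $T\times J$ matrices, and let $B=B(I,\Omega)$. These polytopes are full dimensional because they contain zero and every matrix with a single 1. Deleting rows or columns preserves nestedness, as does adding zero rows or columns. With $x_{T,J}$ denoting a submatrix, define
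$$\mathcal A_r=\{x: x_{T,\Omega}\in B(T,\Omega)\text{ whenever }|T|\le r\},$$
$$\mathcal S_r=\{x: x_{I,J}\in B(I,J)\text{ whenever }|J|\le r\}.$$
These are level $r$ of the activity hierarchy and of the scenario hierarchy. Both shrink as $r$ grows, and $\mathcal A_m=\mathcal S_n=B$. For $r\ge2$, their integer points are exactly the nested matrices. Transposition exchanges the hierarchies, so each result below has a mirror image. We let $H(r)$ be the least $h$ such that $\mathcal S_h\subseteq\mathcal A_r$ for all $I$ and $\Omega$.

For an order $\pi$ of $T$, the convex hull of its prefixes is the simplex
$$\Delta_\pi=\{\xi\in\mathbb R^T:1\ge\xi_{\pi(1)}\ge\dots\ge\xi_{\pi(|T|)}\ge0\}.$$
The polytope $B(T,J)$ is the convex hull of the union of the products $(\Delta_\pi)^J$. Hence $x_{T,J}\in B(T,J)$ if and only if some probability vector $\lambda$ on the orders of $T$ satisfies
$$x_T^\omega\in\sum_\pi\lambda_\pi\Delta_\pi,\qquad\omega\in J.\tag{2}$$
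This is the disjunctive formulation of Balas (1985). For $r\le m$, writing it for each $r$-set $T$ describes $\mathcal A_r$ with $\binom mr(r+1)!\,n$ inequalities.

**Proposition 1.** *The LP relaxations of the activity and scenario models of Koç and Morton (2015), their models (5) and (17), are model (1) with $P=\mathcal A_2$ and $P=\mathcal S_2$, respectively.*

**Proof.** Their relaxed activity model has variables $x_i^\omega,s_{ii'}\in[0,1]$ with $s_{ii'}+s_{i'i}\ge1$ and $x_{i'}^\omega-x_i^\omega\le1-s_{ii'}$. Decreasing $s$ only relaxes the last constraints, so for each pair we may take $s_{ii'}=\lambda$ and $s_{i'i}=1-\lambda$. Each point $(x_i^\omega,x_{i'}^\omega)$ then ranges over the convex hull of
$$(0,0),\ (\lambda,0),\ (1,1-\lambda),\ (1,1),\ (\lambda,1),\ (0,1-\lambda).$$
This polygon is $\lambda\Delta_{(i,i')}+(1-\lambda)\Delta_{(i',i)}$, which gives (2). The scenario model is the transpose. □

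We write $c(S)=\sum_{i\in S}c_i$, and $[\cdot]$ for the indicator of a statement. Let $f_c(\pi)$ be the largest value of $c(S)$ over the prefixes $S$ of $\pi$, and call a prefix attaining it *optimal*. Once the order is fixed, the scenarios choose their prefixes independently, so
$$\max_{x\in B}\ \sum_\omega c^\omega x^\omega=\max_\pi\sum_\omega f_{c^\omega}(\pi).\tag{3}$$

## 3. An Example: Three Activities

Facets that involve many scenarios separate the two hierarchies.

**Lemma 1.** *If $B$ has a facet-defining inequality $ax\le\beta$ in which more than $h$ columns of $a$ are nonzero, then $\mathcal S_h\ne B$.*

**Proof.** Let $x^\circ$ lie in the relative interior of the facet. Every valid inequality that is tight at $x^\circ$ is a multiple of $ax\le\beta$. If $|J|\le h$, then $x^\circ_{I,J}$ is interior to $B(I,J)$. Otherwise, a supporting inequality at that point would be valid for $B$, would be tight at $x^\circ$, and would have between 1 and $h$ nonzero columns. There are finitely many sets $J$, so $x^\circ+\delta a\in\mathcal S_h\setminus B$ for small $\delta>0$. □

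Consider three activities and the following five scenarios.

| $j$ | $c^j$ | $f_{c^j}$ | Differences of tied optimal prefixes |
|---|---|---|---|
| 1 | $(1,-1,-1)$ | [1 is first] | $(1,1,0)$, $(1,0,1)$ |
| 2 | $(-1,1,-1)$ | [2 is first] | $(1,1,0)$, $(0,1,1)$ |
| 3 | $(1,1,-1)$ | 1 + [3 is last] | $(1,0,1)$, $(0,1,1)$ |
| 4 | $(-1,0,1)$ | [3 precedes 1] | $(0,1,0)$, $(1,0,1)$ |
| 5 | $(0,-1,1)$ | [3 precedes 2] | $(1,0,0)$, $(0,1,1)$ |

The five functions sum to 3 under each of the six orders, so $\sum_jc^jx^j\le3$ is valid. Suppose $ax$ is constant on the face it defines. Each vector in the last column is the difference of two optimal prefixes of some order, so it is orthogonal to $a^j$. This forces $a^j=\alpha_jc^j$. The orders 123, 213, 132, 231, and 312 then give
$$\alpha_1+\alpha_3=\alpha_2+\alpha_3=\alpha_1+\alpha_5=\alpha_2+\alpha_4=\alpha_4+\alpha_5.$$
Thus the $\alpha_j$ are equal and the face is a facet. By Lemma 1, $\mathcal S_4\not\subseteq B=\mathcal A_3$, and so $H(3)\ge5$.

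## 4. Exact Comparison of the Hierarchies

We construct a facet with $r$ activities and more than $(r-2)!/4$ nonzero columns. Three lemmas prepare the construction. The first shows that certain simple 0/1 functions span all functions of an order. The second uses them to give each order any reward we choose, up to a common constant. The third produces a long linear dependence that cannot be shortened.

Let $N$ be a finite set. Call $w\in\mathbb R^N$ *generic* if $w(S)\neq0$ for every nonempty $S\subseteq N$. For an order $\pi$ of $N$, let
$$\varphi_w(\pi)=[\,w(S)<0\text{ for every nonempty prefix }S\text{ of }\pi\,].$$
Given $V\subseteq N$, two orders belong to the same *$V$-class* if they differ only by a permutation of the elements of $V$ among themselves. The case $V=\varnothing$ of the next lemma is akin to known independence results for permutohedral cones (e.g., Early 2017). We also need the case $|V|=2$, and we give a direct proof.

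**Lemma 2.** *The functions $\varphi_w$, with $w$ generic and constant on $V$, span the space of functions that are constant on each $V$-class.*

**Proof.** Each such $\varphi_w$ is constant on classes. We may ignore genericity, because adding the same small positive number to every entry of $w$ makes $w$ generic without changing $\varphi_w$. We fix an order $\pi^*$ and express the indicator of its class.

Name the elements of $N\setminus V$ as $1,\dots,d$, in the sequence given by $\pi^*$. For an order $\pi$, let $U_l(\pi)$ consist of the first $l$ elements of $N\setminus V$ under $\pi$. Let $q_l(\pi)$ count the elements of $V$ that precede the $l$th of them, with $q_0=0$. If $w=-1$ on $V$, then appending an element of $V$ lowers the weight of a prefix, so
$$\varphi_w(\pi)=\prod_{l=1}^d\big[\,w(U_l(\pi))-q_l(\pi)<0\,\big].\tag{4}$$

Let $p_l=q_l(\pi^*)-q_{l-1}(\pi^*)$. For $\sigma\in\{-1,1\}^d$, set $t_0=0$ and $t_l=-\sigma_l2^{l-d-1}$. Define $w^\sigma$ to be $-1$ on $V$, with $w_l^\sigma=p_l+t_l-t_{l-1}$ for $l=1,\dots,d$. For a set $U\subseteq\{1,\dots,d\}$ with largest element $j$, and an integer $q$,
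$$w^\sigma(U)-q=(p(U)-q)+t_j+\sum_{l<j}\gamma_lt_l,\qquad\gamma_l\in\{-1,0,1\}.$$
We have $\sum_l|t_l|<1$ and $\sum_{l<j}|t_l|<|t_j|$. Therefore $[w^\sigma(U)-q<0]$ is independent of $\sigma$ if $p(U)\ne q$, and it equals $[\sigma_j=1]$ if $p(U)=q$.

Now consider
$$\sum_{\sigma}\sigma_1\cdots\sigma_d\,\varphi_{w^\sigma}(\pi).\tag{5}$$
This sum vanishes unless the product (4) depends on all $d$ signs. Each of its $d$ factors depends on at most one sign. So (5) is nonzero only if $p(U_l(\pi))=q_l(\pi)$ for all $l$ and the numbers $\max U_l(\pi)$ are distinct. These numbers are nondecreasing in $l$, so distinctness gives $U_l(\pi)=\{1,\dots,l\}$, and then $q_l(\pi)=q_l(\pi^*)$. That is, $\pi$ is in the class of $\pi^*$. For such $\pi$, the product (4) is $\prod_l[\sigma_l=1]$ and (5) equals 1. □

For $z\notin N$, let $\pi z$ be the order $\pi$ followed by $z$. Let $\hat w$ extend $w\in\mathbb R^N$ by $\hat w_z=-w(N)$. We write $e_i$ for a unit vector and $\mathbf 1_S$ for the incidence vector of $S$.

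**Lemma 3.** *For every real function $g$ on the orders of $N$, there are finitely many vectors $c^j\in\mathbb R^{N\cup\{z\}}$ and a constant $\gamma$ such that $\sum_jf_{c^j}(\pi z)=g(\pi)+\gamma$ for all $\pi$.*

**Proof.** The functions $g$ with such a representation form a convex cone $K$. Given $c$, apply all $|N|!$ permutations to its entries in $N$. The resulting functions of $\pi$ sum to a constant. Omitting the identity permutation shows that $\pi\mapsto-f_c(\pi z)$ lies in $K$. Hence $K$ is a linear space.

Let $w$ be generic, and let $0<\eta<\min_{S\ne\varnothing}|w(S)|$. The value $f_{\hat w}(\pi z)$ is zero if $\varphi_w(\pi)=1$ and exceeds $\eta$ otherwise. Consequently,
$$f_{\hat w+\eta e_z}(\pi z)=\max\{f_{\hat w}(\pi z),\eta\}=f_{\hat w}(\pi z)+\eta\,\varphi_w(\pi).$$
Thus $\varphi_w\in K$, and Lemma 2 with $V=\varnothing$ completes the proof. □

**Lemma 4.** *Let $|N|\ge2$. There are an integer $k>|N|!/4$, generic vectors $w^1,\dots,w^k$, a nonempty set $\Pi$ of orders of $N$, and a vector $\mu\in\mathbb R^k$ with no zero entry, such that $\sum_j\nu_j\varphi_{w^j}$ is constant on $\Pi$ if and only if $\nu$ is a multiple of $\mu$.*

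**Proof.** Take $V=\{i_1,i_2\}$, so that there are $R=|N|!/2$ classes, each with two orders. By Lemma 2, the functions constant on classes have a basis $1,\varphi_1,\dots,\varphi_{R-1}$, where $\varphi_j=\varphi_{w^j}$ and $w^j$ is generic.

Let $\psi$ take independent uniform values in $\{0,1\}$ on the classes. The coefficient of $\varphi_j$ in $\psi$ is a nonzero linear form in these values, so it is nonzero with probability at least $1/2$. We can therefore fix $\psi$ and renumber so that
$$\psi=\mu_0+\sum_{j=1}^{k-1}\mu_j\varphi_j,\qquad\mu_1,\dots,\mu_{k-1}\neq0,\qquad k-1\ge\frac{R-1}{2}.$$
In particular, $k>R/2$.

Form $\Pi$ by taking one order from each class: the one in which $i_1$ precedes $i_2$ if $\psi=1$, and the other one if $\psi=0$. Let $w^k$ equal $-2|N|$ at $i_1$, $|N|$ at $i_2$, and $-1$ elsewhere. This vector is generic, and $\varphi_k=\varphi_{w^k}$ indicates that $i_1$ precedes $i_2$. Hence $\varphi_k=\psi$ on $\Pi$. Set $\mu_k=-1$ and $\mu=(\mu_1,\dots,\mu_k)$.

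On $\Pi$, we have
$$\sum_{j=1}^k\nu_j\varphi_j=\nu_k\mu_0+\sum_{j=1}^{k-1}(\nu_j+\nu_k\mu_j)\varphi_j.$$
The right side is constant on each class, and $\Pi$ meets every class. By independence of the basis, it is constant on $\Pi$ exactly when $\nu=-\nu_k\mu$. □

To turn this dependence into a facet, we add an activity $u$ and compare placing it at the top of the list with placing it at the bottom.

**Proposition 2.** *Let $|I|=r\ge4$. For some $\Omega$, the polytope $B(I,\Omega)$ has a facet-defining inequality with more than $(r-2)!/4$ nonzero columns.*

**Proof.** Write $I=N\cup\{z,u\}$ with $|N|=r-2$, and let $I'=N\cup\{z\}$. Take $k$, $w^j$, $\Pi$, and $\mu$ from Lemma 4, and write $\varphi_j=\varphi_{w^j}$. Scale $\mu$ so that $|\mu_j|<|w^j(S)|$ for all $j$ and all nonempty $S\subseteq N$. The function
$$D(\pi)=\sum_{j=1}^k\mu_j(1-\varphi_j(\pi))$$
has a constant value $\kappa$ on $\Pi$.

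Each order $\pi$ of $N$ gives two orders of $I$, namely $\pi zu$ and $u\pi z$. We define three groups of scenarios. For each scenario, we specify an optimal prefix under each of these two orders.

*Group 1.* For $j=1,\dots,k$, let $c^j$ equal $\hat w^j$ on $I'$, with $c_u^j=\mu_j$. Thus $c^j(I')=0$ and $c^j(I)=\mu_j$.

- If $\varphi_j(\pi)=0$, let $S$ be a prefix of $\pi$ maximizing $w^j(S)$. Then $w^j(S)>|\mu_j|$. So $S$ is optimal under $\pi zu$, and $S\cup\{u\}$ is optimal under $u\pi z$.
- If $\varphi_j(\pi)=1$, the optimal value under both orders is $\max\{0,\mu_j\}$. We choose $I$ under both orders if $\mu_j>0$, and $\varnothing$ under both if $\mu_j<0$.

In either case, the prefix chosen under $u\pi z$ minus the one chosen under $\pi zu$ is $(1-\varphi_j(\pi))e_u$. Let $g(\pi)$ be the group's total value under $\pi zu$. Its total under $u\pi z$ is then $g(\pi)+D(\pi)$.

*Group 2.* Apply Lemma 3 to the function $-g-|D-\kappa|$, and give each resulting vector a zero entry at $u$. Under both orders, the group's total is $-g(\pi)-|D(\pi)-\kappa|+\gamma$. In each scenario, take an optimal prefix $S$ of $\pi z$. We choose $S$ under $\pi zu$ and $S\cup\{u\}$ under $u\pi z$.

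*Group 3.* For $L>|\kappa|$, add the following three scenarios.

| Profit vector | Value under an arbitrary order of $I$ | Prefix under $\pi zu$ | Prefix under $u\pi z$ |
|---|---|---|---|
| $L(\mathbf 1_N-e_z)$ | $L(r-2)$ if $z$ follows all of $N$; otherwise at most $L(r-3)$ | $N$ | $N\cup\{u\}$ |
| $(L-\kappa)(e_u-\mathbf 1_{I'})$ | $(L-\kappa)[u\text{ is first}]$ | $\varnothing$ | $\{u\}$ |
| $L(\mathbf 1_{I'}-e_u)$ | $L(r-2)+L[u\text{ is last}]$ | $I'$ | $I$ |

This group's total is $L(2r-3)$ under $\pi zu$ and $L(2r-3)-\kappa$ under $u\pi z$. Under any order of neither form, it is at most $L(2r-3)-L+|\kappa|$.

Let $\beta=L(2r-3)+\gamma$. The totals of all three groups under $\pi zu$ and $u\pi z$ are, respectively,
$$\beta-|D(\pi)-\kappa|\qquad\text{and}\qquad\beta+(D(\pi)-\kappa)-|D(\pi)-\kappa|.$$
Both are at most $\beta$, and both equal $\beta$ when $\pi\in\Pi$. Groups 1 and 2 do not depend on $L$, so for large $L$ every other order has total less than $\beta$. By (3), the inequality $cx\le\beta$ is valid for $B$. Let $F$ be the face it defines.

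For $\pi\in\Pi$, let $X^\pi$ and $Y^\pi$ be the nested matrices formed by the prefixes chosen under $u\pi z$ and $\pi zu$. Both lie in $F$. The difference $X^\pi-Y^\pi$ vanishes outside row $u$. In row $u$, it equals $1-\varphi_j(\pi)$ for scenario $j$ of Group 1, and it equals 1 for every other scenario.

Because $B$ is full dimensional, LP duality expresses $c$ as a nonnegative combination of normals of facets containing $F$. Since $c_u^1=\mu_1\ne0$, one of these normals, $a$, has $a_u^1\ne0$. The equations $a(X^\pi-Y^\pi)=0$ read
$$\sum_{j=1}^ka_u^j\,\varphi_j(\pi)=\sum_{\omega\in\Omega}a_u^\omega,\qquad\pi\in\Pi.$$
The right side does not depend on $\pi$. By Lemma 4, $(a_u^1,\dots,a_u^k)$ is a nonzero multiple of $\mu$. Hence $a$ has at least $k>(r-2)!/4$ nonzero columns. □

**Theorem 1.**

*(a) For every $r\ge1$ and all $I$ and $\Omega$, we have $\mathcal S_{r!}\subseteq\mathcal A_r$ and $\mathcal A_{r!}\subseteq\mathcal S_r$. Hence $v(\mathcal S_{r!})\le v(\mathcal A_r)$ and $v(\mathcal A_{r!})\le v(\mathcal S_r)$ for every instance of model (1).*

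*(b) Let $r\ge4$, $1\le h\le(r-2)!/4$, $m\ge r$, and $n\ge r!$. There is an instance with $m$ activities, $n$ scenarios, and no side constraints for which $v(\mathcal S_h)>v(\mathcal A_r)=v(B)$.*

*In particular, $(r-2)!/4<H(r)\le r!$ for $r\ge4$.*

**Proof.** (a) Let $x\in\mathcal S_{r!}$ and $|T|\le r$. For each scenario $\omega$, let $\Lambda_\omega$ be the set of probability vectors $\lambda$ on the orders of $T$ such that $x_T^\omega\in\sum_\pi\lambda_\pi\Delta_\pi$. These sets are convex, and they lie in an affine space of dimension at most $r!-1$. If $|J|\le r!$, then $x_{T,J}\in B(T,J)$, so by (2) the sets $\Lambda_\omega$ with $\omega\in J$ have a common point.

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point whenever every $d+1$ or fewer of them do. Thus one $\lambda$ serves all scenarios, and $x_{T,\Omega}\in B(T,\Omega)$. This proves $\mathcal S_{r!}\subseteq\mathcal A_r$. Transposition gives the other inclusion.

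(b) Proposition 2 and Lemma 1 give a matrix $x\in\mathcal S_h\setminus B$ with $r$ rows. Here $B=\mathcal A_r$, so part (a) gives a set $J$ of at most $r!$ columns with $x_{I,J}\notin B(I,J)$. Choose a profit matrix $c$ that strictly separates $x_{I,J}$ from $B(I,J)$, and pad both $c$ and $x_{I,J}$ with zeros to size $m\times n$. The padded point lies in $\mathcal S_h$, so $v(\mathcal S_h)>v(B)$. The padded profits involve at most $r$ activities, so $v(\mathcal A_r)=v(B)$. □

Because $2!=2$, part (a) and Proposition 1 recover Theorem 3 of Koç and Morton (2015). For $r\ge6$, we have $(r-2)!/4\ge\max\{r,(r-3)!\}$. At each such level, neither hierarchy dominates the other on all instances, and $(r-3)!<H(r)\le r!$.

## 5. Approximate Comparison of the Hierarchies

Theorem 1(b) does not say that the two bounds are far apart. We now show that a polynomial level brings them close. The proof uses importance sampling, in the manner of Langberg and Schulman (2010).

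**Theorem 2.** *Let $r\ge2$, $0<\varepsilon\le1$, and $h\ge4\varepsilon^{-2}r\ln(r!)$. Then $\mathcal S_h\subseteq(1+\varepsilon)\mathcal A_r$. Hence $v(\mathcal S_h)\le(1+\varepsilon)v(\mathcal A_r)$ for every knapsack instance.*

**Proof.** Let $x\in\mathcal S_h$, $|T|\le r$, and $c\in\mathbb R^{T\times\Omega}$. Let $v^*$ be the maximum of $c$ over $B(T,\Omega)$. By separation, it suffices to prove $cx_{T,\Omega}\le(1+\varepsilon)v^*$.

Let $p_\omega=\sum_i\max\{c_i^\omega,0\}$ and $W=\sum_\omega p_\omega$. A scenario with $p_\omega=0$ contributes nothing to $v^*$ and at most zero to $cx_{T,\Omega}$, so we may assume that every $p_\omega$ is positive. Any 0/1 matrix with a single nonzero row is nested, which gives $W\le rv^*$.

Draw $\omega_1,\dots,\omega_h$ independently with probabilities $p_\omega/W$. For an order $\pi$ of $T$, let $Z_\pi=\sum_{t=1}^hf_{c^{\omega_t}}(\pi)/p_{\omega_t}$. The sampled columns of $x$ form a convex combination of nested matrices, so
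$$\sum_{t=1}^h\frac{c^{\omega_t}x_T^{\omega_t}}{p_{\omega_t}}\le\max_\pi Z_\pi.$$
The left side has expectation $(h/W)\,cx_{T,\Omega}$. Each summand of $Z_\pi$ lies in $[0,1]$ and, by (3), has mean at most $v^*/W$. For $\theta=\varepsilon/2$, convexity of the exponential gives
$$\exp\big(\theta\,\mathbb E\max_\pi Z_\pi\big)\le\sum_\pi\mathbb E\,e^{\theta Z_\pi}\le r!\,\exp\big((e^\theta-1)hv^*/W\big).$$
Using $e^\theta-1\le\theta+\theta^2$, we obtain
$$cx_{T,\Omega}\le(1+\theta)v^*+\frac{W\ln(r!)}{\theta h}\le(1+\varepsilon)v^*.$$
For the final claim, dividing $x$ by $1+\varepsilon$ preserves the knapsack constraints. □

## 6. Formulation Strength and Size

We next ask what a higher level gains, and whether a different formulation could gain as much more cheaply. By symmetry, assume $m\le n$, and identify $I$ with a subset of $\Omega$. For $E\subseteq I$, we use the familiar fence inequality
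$$\Phi_E(x)=\sum_{i\in E}x_i^i-\sum_{i,j\in E,\ i\ne j}x_i^j\le1.\tag{6}$$
It is valid for $B$. If $t$ of these diagonal entries of a nested matrix equal 1, then at least $\binom t2$ of the off-diagonal entries do, and $t-\binom t2\le1$.

**Theorem 3.** *For $2\le r\le m\le n$, the least $\rho$ such that $\mathcal A_r\subseteq\rho B$ is $m/r$.*

**Proof.** Let $x\in\mathcal A_r$. Keeping a uniformly random set of $r$ rows and setting the others to zero gives a point of $B$. Its expectation is $(r/m)x$, so $x\in(m/r)B$.

Conversely, let $\bar x$ have entries $\bar x_i^i=1/r$ and zeros elsewhere. Given an $r$-set $T$, order it uniformly at random. Let scenario $i$ select $\{i\}$ if $i$ comes first, and let all other scenarios select nothing. The expected selection is $\bar x_{T,\Omega}$, so $\bar x\in\mathcal A_r$. Finally, $\Phi_I(\bar x)=m/r$. □

Without side constraints, the worst-case ratio $v(\mathcal A_r)/v(B)$ is therefore $m/r$. For the models of Koç and Morton with $m,n\ge2$, it is $\min\{m,n\}/2$. At level 2, the point $\bar x$ uses $s_{ii'}=1/2$, which is the average of all total orders. So no valid inequality in $s$ alone, whether a cycle-elimination constraint or any other, improves this worst case.

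An *extended formulation* of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities. We use two published facts.

- If $P$ has an extended formulation of size $q$, then any matrix of slacks of valid inequalities for $P$ at points of $P$ has nonnegative rank at most $q+1$ (Braun et al. 2015, Theorem 1).
- Let $\rho\ge1$. Suppose a nonnegative matrix, with rows and columns indexed by the subsets of a $p$-set, equals $\rho$ on disjoint pairs and $\rho-1$ on pairs that share exactly one element. Its nonnegative rank is at least $2^{\alpha p/\rho}$, for an absolute constant $\alpha>0$ (Braverman and Moitra 2013, Braun and Pokutta 2016). If $\rho=1$, it is at least $1.5^p$ (Kaibel and Weltge 2015).

The use of such slack matrices follows Fiorini et al. (2015). Part (b) below also stores about $\log m$ bits in the position of each element, as in running-time lower bounds for ordering problems (Kim and Gonçalves 2013).

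**Theorem 4.**

*(a) Let $2\le r\le m\le n$. Every extended formulation of a polyhedron $P$ with $B\subseteq P\subseteq(m/r)B$ has size at least $2^{\alpha r}-1$.*

*(b) There is a constant $C_0$ such that, for all sufficiently large $m$ and all $n\ge C_0m^4$, every extended formulation of $B$ has size at least $(m!)^{0.58}$.*

**Proof.** (a) Let $\rho=m/r$. The inequalities $\Phi_E(x)\le\rho$ are valid for $P$. For $E'\subseteq I$, the incidence matrix of $E'\times E'$ is nested, and its slack is $\rho-1+(1-|E\cap E'|)^2$. Apply the two facts with $p=m$.

(b) Fix $z\in I$ and let $N=I\setminus\{z\}$. Let $2^s$ be the largest power of two not exceeding $m/\log_2m$. Designate $2^s-1$ elements of $N$ as markers, and number them. Suppose the markers appear in their numbered sequence. For each of the other $m-2^s$ elements $i$, the number of markers preceding $i$ has $s$ binary digits. By telescoping, each digit is a fixed linear combination of the indicators [marker $l$ precedes $i$].

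Use these combinations to define a vector $\zeta(\pi)\in\mathbb R^p$ for every order $\pi$ of $N$, where
$$p=s(m-2^s)=(1-o(1))\,m\log_2m.$$
Every vector in $\{0,1\}^p$ occurs as some $\zeta(\pi)$. For $\xi\in\{0,1\}^p$, let $g_\xi(\pi)=-(1-\xi\cdot\zeta(\pi))^2$. This is a sum of terms that each depend on the relative order of at most four elements.

For each four-element subset of $N$, apply Lemma 3 to the indicators of its 24 orders and to their negatives. Extend the resulting vectors by zeros. We obtain $O(m^4)$ vectors $c^\omega$ that do not depend on $\xi$. For each $\xi$, there are multipliers $\tau_\omega\ge0$ and a constant $\gamma$ with
$$\sum_\omega\tau_\omega f_{c^\omega}(\pi z)=g_\xi(\pi)+\gamma\qquad\text{for all }\pi.$$
Assign one scenario to each $c^\omega$, and take one further scenario, labeled 0. For large $L$, the inequality
$$\sum_\omega\tau_\omega c^\omega x^\omega+L(\mathbf 1_N-e_z)x^0\le\gamma+L(m-1)$$
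is valid for $B$. Indeed, the maximum in (3) is then attained with $z$ last, and $g_\xi\le0$.

Let $x(\pi)$ select an optimal prefix of $\pi z$ for each $c^\omega$, select $N$ in scenario 0, and select nothing in the unused scenarios. This nested matrix does not depend on $\xi$, and its slack is $(1-\xi\cdot\zeta(\pi))^2$. The two facts give size at least $1.5^p-1$. The claim follows because $\log_21.5>0.58$. □

When $n$ is polynomial in $m$, formulation (2) for level $r$ has size $2^{O(r\log m)}$. Part (a) shows that this exponent is within a logarithmic factor of the best possible for the same approximation of $B$. Part (b) shows that $B$ has no family of formulations of size $2^{O(m)}n^{O(1)}$, in contrast to the single-exponential formulation of the linear ordering polytope.

## 7. Conclusions

The equality of the activity and scenario bounds is the case $r=2$ of a general rule: level $r!$ on one side implies level $r$ on the other. We have shown that this rule is optimal within a factor of $4r^2$, and that a polynomial level suffices for knapsack instances when a small relative error is acceptable. Beyond pairs, the choice between activities and scenarios affects the strength of a formulation as well as its size.

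We have not determined $H(r)$ exactly. Our separations are worst-case constructions, and we have not tested how the hierarchies compare on application data. The size bounds concern descriptions of nestedness that are independent of the data, so they do not limit cuts that exploit particular profits or budgets.

## References

Balas E (1985) Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods* 6(3):466–486.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40(3):756–772.

Braun G, Pokutta S (2016) Common information and unique disjointness. *Algorithmica* 76(3):597–629.

Braverman M, Moitra A (2013) An information complexity approach to extended formulations. *Proc. 45th ACM Sympos. Theory Comput.*, 161–170.

Christophe J, Doignon J-P, Fiorini S (2004) The biorder polytope. *Order* 21(1):61–82.

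Davis-Stober CP, Doignon J-P, Fiorini S, Glineur F, Regenwetter M (2018) Extended formulations for order polytopes through network flows. *J. Math. Psych.* 87:1–10.

Early N (2017) Canonical bases for permutohedral plates. Preprint, arXiv:1712.08520.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2):Article 17.

Grötschel M, Jünger M, Reinelt G (1985) Facets of the linear ordering polytope. *Math. Programming* 33(1):43–60.

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53(2):397–401.

Kim EJ, Gonçalves D (2013) On exact algorithms for the permutation CSP. *Theoret. Comput. Sci.* 511:109–116.

Koç A, Morton DP (2015) Prioritization via stochastic optimization. *Management Sci.* 61(3):586–603.

Langberg M, Schulman LJ (2010) Universal ε-approximators for integrals. *Proc. 21st ACM-SIAM Sympos. Discrete Algorithms*, 598–607.

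Maksimenko AN (2017) Boolean quadric polytopes are faces of linear ordering polytopes. Preprint, arXiv:1704.06170.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.
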